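# Prior Mass and Posterior Consistency for Dirichlet Process Mixtures of Product Multinomials in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures of product multinomials give positive prior probability to every neighborhood of every contingency table, so the posterior is consistent when the number of variables is fixed. This article determines how large that probability is, and how many observations are needed, when there are $p\to\infty$ variables with $d$ categories each. We show that the prior mass near a table is governed by the number of latent classes needed to approximate it. For the default prior we find the worst-case log prior mass, including its leading constant. We also prove an oracle inequality for the posterior, with no truncation of the prior and no positivity or sparsity condition on the truth. Over tables with $k\ge2$ classes, the exact $L_1$ contraction rate is $\{kp\log(p+n/k)/n\}^{1/2}$ for a wide range of $k$ and $n$. The posterior is uniformly consistent over all tables if and only if $n/(d^p\,p\log p)\to\infty$.

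**Keywords:** Contingency table; Contraction rate; Dirichlet process; Large support; Latent class; Lower bound; Nonnegative rank

## 1. INTRODUCTION

We aim to find out what the large support of a nonparametric latent class prior delivers when there are many variables. Let $\mathbf x_i=(x_{i1},\ldots,x_{ip})'$ be the categorical responses of subject $i$, with $x_{ij}\in\{1,\ldots,d\}$. Dunson and Xing (2009) modeled the distribution of $\mathbf x_i$ by a Dirichlet process mixture of product multinomials. Their Theorem 2 states that every $L_1$ neighborhood of every distribution has positive prior probability, from which they deduce consistency as $n\to\infty$ with $p$ fixed. Their application has $4^{20}$ cells and 574 sequences, so the dependence on $p$ matters.

The closest work on this question is by Zhou et al. (2015). They observed that the model breaks down as $p$ approaches $n$, and introduced a sparse modification, for which they proved a contraction rate with growing $p$. Their theorem truncates the prior at the true, bounded number of classes. It also requires each class to differ from a known baseline in few variables, with category probabilities bounded away from zero. Yang and Dunson (2016) obtained rates for a conditional factorization with few relevant predictors. Neither result applies to the original prior.

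For untruncated Dirichlet process mixtures, Ascolani (2026) proved adaptation to a finite mixture truth, for location kernels with the dimension and the truth held fixed. Chandra, Canale, and Dunson (2023) showed that posterior clustering can degenerate when $p\to\infty$ with $n$ fixed. Non-Bayesian estimation of low-rank probability tables is studied by Chhor, Klopp, and Tsybakov (2024) and Tang et al. (2026). We know of no earlier matching bounds, explicit in $p$, for either the prior mass or the posterior rate of the Dunson–Xing model.

The usual route to a rate (Ghosal, Ghosh, and van der Vaart 2000) truncates the stick-breaking series and counts the remaining parameters. Here that loses a factor of roughly $p$ in the squared rate, because an extra component adds order $p$ parameters while costing little under the prior on the weights. We show that the base measure supplies the missing penalty: a random product distribution is extremely unlikely to overlap any given table. Our lower bounds show that this penalty also causes the posterior to miss real dependence.

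Section 2 quantifies the support of the prior. Section 3 gives upper and lower bounds for the posterior, and Section 4 discusses what remains open. Proofs are in the Appendices.

## 2. SUPPORT OF THE PRIOR

### 2.1 Model and Notation

Let $\Pi$ be the set of probability tensors on $\{1,\ldots,d\}^p$, with $p,d\ge2$. Let $\mathcal M_k\subset\Pi$ contain the mixtures of at most $k$ product distributions. Conditioning on the first $p-1$ variables shows that $\mathcal M_k=\Pi$ for $k=d^{p-1}$, so we always take $k\le d^{p-1}$.

The prior $P$ is the law of

$$
\pi=\sum_{h=1}^\infty\nu_h\Psi_h,\qquad \Psi_h=\psi_h^{(1)}\otimes\cdots\otimes\psi_h^{(p)},\qquad \nu_h=V_h\prod_{l<h}(1-V_l),
$$

where $\psi_h^{(j)}\sim\text{Dirichlet}(a,\ldots,a)$ and $V_h\sim\text{beta}(1,\alpha)$ are independent given $\alpha$. The precision $\alpha$ is either fixed or has a gamma hyperprior. The default of Dunson and Xing is $a=1$ and $\alpha\sim\text{gamma}(1/4,1/4)$.

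We hold fixed $d$, $a$, the law of $\alpha$, and an arbitrary $\sigma\in(0,1)$. Positive constants $c,C,c_0,p_0$ depend only on these, and $c,C$ may change from line to line. Write

$$
m=p(d-1),\qquad \bar a=\max(a,1),\qquad \mathcal N_\varepsilon(\pi^0)=\{\pi:\|\pi-\pi^0\|_1<\varepsilon\}.
$$

Distances to sets are in $L_1$. The data $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_n)$ are independent draws from $\pi^0$, and $E_0$ and $\Pr_0$ refer to this sampling law.

### 2.2 Prior Mass of Neighborhoods

The support theorem asserts that $P\{\mathcal N_\varepsilon(\pi^0)\}>0$. To measure this probability at a given table, define the approximate number of classes

$$
k(\varepsilon)=\min\{k\ge1:\operatorname{dist}(\pi^0,\mathcal M_k)\le\varepsilon\}.
$$

**Theorem 1**—*Let $p\ge p_0$ and $1/p\le\varepsilon\le1/4$. For every $\pi^0\in\Pi$ with $k(4\varepsilon)\le\exp(p^\sigma)$,*

$$
c\,k(4\varepsilon)\,p\log p\ \le\ -\log P\{\mathcal N_\varepsilon(\pi^0)\}\ \le\ C\,k(\varepsilon/2)\,p\log p .
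$$

Each class that is needed thus costs order $p\log p$. This requires no identifiability, and holds however many latent class representations $\pi^0$ has. For the worst case, we can cover every $k$ and identify the constant.

**Theorem 2**—*As $p\to\infty$ and $\varepsilon\to0$ at any relative speed, uniformly in $1\le k\le d^{p-1}$,*

$$
a-o(1)\ \le\ \frac{-\log\inf_{\pi^0\in\mathcal M_k}P\{\mathcal N_\varepsilon(\pi^0)\}}{km\log(p/\varepsilon)}\ \le\ \bar a+o(1).
$$

*The left inequality holds for any prior on the weights that is independent of the $\Psi_h$.*

The two sides agree when $a\ge1$. For the default prior, the sharp form of the support theorem is therefore

$$
\inf_{\pi^0\in\Pi}P\{\mathcal N_\varepsilon(\pi^0)\}=\exp\left[-\{1+o(1)\}(d-1)\,p\,d^{p-1}\log(p/\varepsilon)\right].
$$

By comparison, a uniform prior on $\Pi$ gives every such neighborhood probability at least $(\varepsilon/3)^{d^p}$. Theorem 2 shows that no choice of weights removes the extra factor $p$ in the exponent.

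## 3. POSTERIOR CONCENTRATION

### 3.1 An Oracle Inequality

Let $K(\pi^0,\mathcal M_k)=\inf_{f\in\mathcal M_k}\sum_x\pi^0(x)\log\{\pi^0(x)/f(x)\}$.

**Theorem 3**—*Let $\varepsilon>0$ satisfy $\varepsilon^2\ge kp\log(p+n/k)/n$, and put $B=n\varepsilon^2$. Suppose that one of the following holds, and define $\Lambda$ accordingly:*

- **i.** *$B\ge d^p$, with $\Lambda=1$;*
- **ii.** *$B\le e^{c_0p}$, with $\Lambda=\log p/\log(p/\log B)$;*
- **iii.** *$\alpha$ is fixed and $k\ge e^{c_0p/2}$, with $\Lambda=\log p$.*

*Then, for every $\pi^0\in\Pi$,*

$$
E_0P\{\|\pi-\pi^0\|_1>C\varepsilon\Lambda^{1/2}\mid\mathbf X\}\le\frac{nK(\pi^0,\mathcal M_k)+C}{n\varepsilon^2}.
$$

In case (ii), $\Lambda$ never exceeds $\log p$, and it is bounded when $\log B=O(p^\sigma)$. The prior does not involve $k$, so the posterior balances approximation error against complexity without being told the number of classes. For fixed $p$, case (i) with $k=d^{p-1}$ gives consistency uniformly over $\Pi$.

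Define

$$
\varepsilon_n^2=\min\left\{1,\ \frac{kp\log(p+n/k)}{n}\right\}.
$$

As $p\to\infty$, Theorem 3 gives contraction at rate $\varepsilon_n$, uniformly over $\mathcal M_k$, whenever

$$
\max(k,\log n)\le\exp(p^\sigma)\qquad\text{or}\qquad k\ge d^p/p. \tag{1}
$$

The first range contains both very sparse tables and tables with many observations per cell. The second contains the unrestricted model.

### 3.2 Sharpness and the Threshold for Consistency

**Theorem 4**—*For all $p\ge p_0$, $2\le k\le d^{p-1}$ and $n\ge1$, there is a $\pi^0\in\mathcal M_k$ with*

$$
E_0P\{\|\pi-\pi^0\|_1<c\,\varepsilon_n\mid\mathbf X\}\le e^{-ckp}.
$$

Hence $\varepsilon_n$ is the exact worst-case rate throughout (1). In the tables used for the proof, two variables are weakly associated within each of order $k$ strata. Representing this association takes a second component per stratum. That component has to match all the other variables again, and the gain in likelihood does not cover the cost.

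Say that the posterior is uniformly consistent on $\mathcal M_k$ if, for every fixed $\varepsilon>0$,

$$
\inf_{\pi^0\in\mathcal M_k}E_0P\{\mathcal N_\varepsilon(\pi^0)\mid\mathbf X\}\to1.
$$

**Corollary 1**—*Let $p\to\infty$, with $n$ and $k$ depending on $p$.*

- **i.** *The posterior is uniformly consistent on $\Pi$ if and only if $n/(d^p\,p\log p)\to\infty$.*
- **ii.** *For $2\le k\le\exp(p^\sigma)$, it is uniformly consistent on $\mathcal M_k$ if and only if $n/(kp\log p)\to\infty$.*

Empirical frequencies are uniformly consistent on $\Pi$ once $n/d^p\to\infty$. In the worst case, the preference for few classes therefore raises the required sample size by a factor of order $p\log p$. Part (ii) locates the breakdown noted by Zhou et al. (2015): even with two classes, it occurs at $n$ of order $p\log p$.

## 4. DISCUSSION

The lower bound of Theorem 4 holds for every $k\ge2$, but we have matched it only in the range (1). For intermediate, exponentially large $k$, cases (ii) and (iii) of Theorem 3 leave a factor of at most $(\log p)^{1/2}$. With a gamma hyperprior, the window $e^{c_0p}<n\varepsilon^2<d^p$ is not covered. We do not know whether $\varepsilon_n$ remains the exact rate in these cases.

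Our least favorable tables have structural zeros. The proofs do not determine the exact rate for classes bounded away from the boundary, and they do not track the dependence on $d$.

The oracle inequality can be combined with any bound on the number of classes. For example, the rank bounds of Johndrow, Bhattacharya, and Dunson (2017) can be inserted directly when the truth is a sparse log-linear model.

## APPENDIX A: PROOF OF THEOREM 1

Throughout the Appendices, $\Pr$ is the joint law of the parameters, class labels and data under the Bayesian model. Write $r_H=\sum_{h>H}\nu_h$, and let $\rho(f,g)=\sum_x\{f(x)g(x)\}^{1/2}$ be the affinity.

**Lemma A.1**—*Let $f=\sum_{h\le k}\nu_{0h}\bigotimes_j\psi_{0h}^{(j)}\in\mathcal M_k$ and $0<\delta\le1/2$. Put $a_{hj}=a$ if $\psi_{0h}^{(j)}$ is a point mass, and $a_{hj}=\bar a$ otherwise. Then*

$$
P\{\pi\ge(1-\delta)^2f\text{ in every cell}\}\ge e^{-Ckp}\,\delta^{Ck}\,(\delta/p)^{(d-1)\sum_{h,j}a_{hj}}.
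$$

*On this event $\|\pi-f\|_1\le4\delta$.*

*Proof.* Put $t=\delta/p$. Since $(1-t)^p\ge1-\delta$, it suffices that $\psi_h^{(j)}\ge(1-t)\psi_{0h}^{(j)}$ and $\nu_h\ge(1-\delta)\nu_{0h}$ for all $h\le k$ and $j\le p$.

Each constraint on a $\psi_h^{(j)}$ defines a copy of the simplex scaled by $t$, of relative volume $t^{d-1}$. If $a\le1$, the Dirichlet density is bounded below. If $a>1$, it is at least $ct^{(a-1)(d-1)}$ on the fixed fraction of that copy where all coordinates exceed $t/(2d)$. The constraint therefore has probability at least $ct^{\bar a(d-1)}$. For a point mass, the beta marginal gives $ct^{a(d-1)}$.

Given $\alpha$, the density of $(\nu_1,\ldots,\nu_k)$ is $\alpha^kr_k^{\alpha-1}/\prod_{h<k}r_h\ge\alpha^kr_k^{\alpha-1}$. Substituting $\nu_h=(1-\delta)\nu_{0h}+\delta u_h$ and integrating over $u_h\ge0$, $\sum u_h\le1$, shows that the weight constraints have probability at least

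$$
\alpha^k\delta^{k+\alpha-1}\Gamma(\alpha)/\Gamma(\alpha+k).
$$

This is at least $(Ck)^{-k}\delta^{Ck}$, after restricting a random $\alpha$ to $[1,2]$. Finally, $\log k\le p\log d$. The last assertion follows from $\|\pi-f\|_1=2\sum_x(f-\pi)_+(x)$. ∎

**Lemma A.2**—*For each $M>0$ there is a $C_M$ such that, if $B\ge1$, $\varepsilon\le1/2$ and $H=\lceil C_MB\log(1/\varepsilon)\rceil$, then $\Pr(r_H>\varepsilon^2)\le2e^{-MB}$.*

*Proof.* Given $\alpha$, the variable $-\alpha\log r_H$ is gamma$(H,1)$. Markov's inequality for $r_H^\alpha$ gives $\Pr(r_H>\varepsilon^2\mid\alpha)\le\varepsilon^{-2\alpha}2^{-H}$. Also, $\alpha$ exceeds a large multiple of $B$ with probability at most $e^{-MB}$. ∎

Let $\mu_s=E(\Psi_1^{\otimes s})$ be the marginal law of $s$ observations from one class. The next lemma shows that $\mu_s$ is far from the law of every independent sample. Its induction step is the familiar tensorization argument for positive kernels (cf. Beckner 1975).

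**Lemma A.3**—*There are $\kappa>0$ and an integer $s_0\ge4$ such that, for all $s\ge s_0$ and $g\in\Pi$,*

$$
E\{\rho(\Psi_1,g)^s\}\le\rho(\mu_s,g^{\otimes s})\le e^{-6p}s^{-\kappa p}.
$$

*Proof.* The first inequality is Jensen's, since $\rho(\Psi_1,g)^s=\rho(\Psi_1^{\otimes s},g^{\otimes s})$.

For the second, first take $p=1$. Let $\omega$ be any product law on $\{1,\ldots,d\}^s$, let $Y$ be the fraction of ones, and let $F=\{|Y-E_\omega Y|\le s^{-1/3}\}$. Chebyshev's inequality gives $\omega(F^c)\le s^{-1/3}$. Applied conditionally on the beta-distributed probability $\xi$ of category one, it gives

$$
\mu_s(F)\le s^{-1/3}+\Pr(|\xi-E_\omega Y|\le2s^{-1/3})\le Cs^{-\min(a,1)/3}.
$$

By Cauchy–Schwarz, $\rho(\mu_s,\omega)\le\mu_s(F)^{1/2}+\omega(F^c)^{1/2}$. For large $s$ this is at most $b_s=e^{-6}s^{-\kappa}$, with $\kappa=\min(a,1)/7$.

For general $p$, we claim that all nonnegative tensors $g_1,\ldots,g_s$ satisfy

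$$
\sum_{y_1,\ldots,y_s}\Big\{\mu_s(y_1,\ldots,y_s)\prod_ig_i(y_i)\Big\}^{1/2}\le b_s^p\prod_i\|g_i\|_1^{1/2}.
$$

The law $\mu_s$ factors over the $p$ variables. Fix the first $p-1$ coordinates of every $y_i$, and sum over the last coordinates. By the case $p=1$ and homogeneity, this yields a factor at most $b_s$ and replaces each $g_i$ by its marginal on the first $p-1$ variables. Induction proves the claim. ∎

The next lemma bounds the total weight of the components outside a small set.

**Lemma A.4**—*Fix $\pi^0\in\Pi$, $H\ge1$, $0<\tau\le1/(8H)$ and $s\ge s_0$, with $2H\tau^{-s}\le e^{6p}$. There are a random index set $I\subset\{1,\ldots,H\}$ and a random set of cells $U$ such that $\Pr(|I|\ge J)\le s^{-\kappa pJ}$ for all integers $J\ge1$, $\pi^0(U)\le H\tau$, and*

$$
\sum_{h\le H,\,h\notin I}\nu_h\le2\sum_{x\in U}(\pi-\pi^0)_+(x)+H\tau\,(\|\pi-\pi^0\|_1+2r_H). \tag{A.1}
$$

*Proof.* Condition on the weights, and relabel so that $\nu_1\ge\cdots\ge\nu_H$. Put

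$$
\pi_h=\sum_{l\le h}\nu_l\Psi_l,\qquad R_h=(\pi^0-\pi_{h-1})_+,\qquad g_h=R_h/\|R_h\|_1.
$$

Since $\pi^0-\pi_{h-1}=\pi^0-\pi+\sum_{l\ge h}\nu_l\Psi_l$, we have

$$
\nu_h\le\|R_h\|_1\le\tfrac12\|\pi-\pi^0\|_1+H\nu_h+r_H. \tag{A.2}
$$

Let $I$ contain those $h\le H$ for which $\rho(\Psi_h,\pi^0)>\tau$ or $\rho(\Psi_h,g_h)>\tau$. The tensor $g_h$ depends only on earlier components. By Lemma A.3 and Markov's inequality, the probability that $h\in I$ given those components is at most $2\tau^{-s}e^{-6p}s^{-\kappa p}\le s^{-\kappa p}/H$. Successive conditioning and a union bound over sets of $J$ indices give the bound on $|I|$.

Let $U$ be the union of the sets $\{x:\Psi_h(x)>\pi^0(x)\}$ over $h\le H$, $h\notin I$. Since $\min(u,v)\le(uv)^{1/2}$, we have $\pi^0(U)\le H\tau$, and each such $h$ satisfies

$$
\Psi_h(U)\ge1-\tau,\qquad \sum_x\min(\nu_h\Psi_h,R_h)(x)\le\tau(\nu_h\|R_h\|_1)^{1/2}\le\tau\|R_h\|_1.
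$$

In every cell, and for every $h\le H$,

$$
(\pi_h-\pi^0)_+-(\pi_{h-1}-\pi^0)_+=\nu_h\Psi_h-\min(\nu_h\Psi_h,R_h)\ge0.
$$

Sum this identity over $x\in U$ and $h\le H$, and drop the terms with $h\in I$, to obtain

$$
\sum_{x\in U}(\pi-\pi^0)_+(x)\ge\sum_{h\le H,\,h\notin I}\{(1-\tau)\nu_h-\tau\|R_h\|_1\}.
$$

Now (A.2) and $1-\tau-H\tau\ge1/2$ give (A.1). ∎

*Proof of Theorem 1.* For the right inequality, apply Lemma A.1 with $\delta=\varepsilon/10$ to an $f\in\mathcal M_{k(\varepsilon/2)}$ within $\varepsilon/2$ of $\pi^0$.

For the left inequality, put $J=k(4\varepsilon)$ and $B=Jp\log p$. Take $H\le CB^2$ from Lemma A.2 with $M=1$, and let $\tau=B^{-5}$ and $s=\lfloor p/\log B\rfloor$. For large $p$, Lemma A.4 applies and $s\ge p^{(1-\sigma)/2}$.

Suppose that $\pi\in\mathcal N_\varepsilon(\pi^0)$ and $r_H\le\varepsilon^2$. By (A.1), the components outside $I$ have total weight at most

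$$
\varepsilon+(\varepsilon+2\varepsilon^2)/8+\varepsilon^2\le3\varepsilon/2<1.
$$

Deleting them and renormalizing moves $\pi$ by at most $3\varepsilon$. Thus $\operatorname{dist}(\pi^0,\mathcal M_{|I|})\le4\varepsilon$, which forces $|I|\ge J$. Consequently

$$
P\{\mathcal N_\varepsilon(\pi^0)\}\le2e^{-B}+s^{-\kappa pJ}\le e^{-cJp\log p}.\qquad∎
$$

## APPENDIX B: PROOF OF THEOREM 2

The right inequality follows from Lemma A.1 with $\delta=\varepsilon/5$.

Call $\mathcal C\subset\{1,\ldots,d\}^q$ a code if any two of its words differ in at least two positions. The $d^{q-1}$ words whose sum is divisible by $d$ form a code. A distribution whose support is a code needs one product component per word (Montúfar 2013). We require a stable version of this fact. Write $\zeta(g)=1-g(\mathcal C)$.

**Lemma B.1**—*For $0<\eta\le1/6$, the sets of product distributions*

$$
\mathcal A_y(\eta)=\{\Psi:\zeta(\Psi)\le\eta,\ \Psi(y)\ge1-2\zeta(\Psi)\},\qquad y\in\mathcal C,
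$$

*partition $\{\Psi:\zeta(\Psi)\le\eta\}$. If $\Psi$ has independent Dirichlet$(a,\ldots,a)$ factors, then*

$$
\beta(\eta):=\max_y\Pr\{\Psi\in\mathcal A_y(\eta)\}\le e^{Cq}(\eta/q)^{a(d-1)q}.
$$

*Proof.* The sets are disjoint because $1-2\eta>1/2$. Suppose that $\zeta=\zeta(\Psi)\le1/6$. Let $y$ be a mode of $\Psi$, and put $u_j=1-\psi^{(j)}_{y_j}$. Fixing all coordinates but the $j$th leaves at most one word, so $u_j\le\zeta$.

If $\sum_ju_j>2\zeta$, choose a set $S$ with $2\zeta<\sum_{j\in S}u_j\le3\zeta$. The event $x_S=y_S$ has probability at least $1-3\zeta>\zeta$. The event that $x_S$ and $y_S$ differ in exactly one position has probability at least $(1-3\zeta)\sum_{j\in S}u_j>\zeta$. Given the coordinates outside $S$, at least one of these events contains no word. This contradicts $\Psi(\mathcal C)=1-\zeta$. Hence $\Psi(y)\ge1-2\zeta>\zeta$, which also forces $y\in\mathcal C$.

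For $t\ge1$, beta moments give $E\{\Psi(y)^t\}\le(Ct^{-a(d-1)})^q$. Apply Markov's inequality with $t=q/\eta$, noting that $(1-2\eta)^{-t}\le e^{3q}$. ∎

In a mixture $\pi$, define the *stray mass at level $\eta$* as all the mass of components with $\zeta(\Psi_h)>\eta$, together with the mass that each component in an $\mathcal A_y(\eta)$ places off $y$. Component $h$ contributes at most $\nu_h\zeta(\Psi_h)/\eta$. Therefore

$$
\text{stray mass at level }\eta\ \le\ \zeta(\pi)/\eta. \tag{B.1}
$$

Let $\pi^0$ be uniform on a code with $q=p$ and $k$ words. Put $\theta=1/\log(1/\varepsilon)$, $\eta=\varepsilon/\theta$, and

$$
w_y=\sum_h\nu_h1\{\Psi_h\in\mathcal A_y(\eta)\}.
$$

If $\pi\in\mathcal N_\varepsilon(\pi^0)$, then (B.1) gives $\sum_y(1/k-w_y)_+\le\varepsilon+\theta\le2\theta$. So $w_y\ge1/(2k)$ for at least $(1-4\theta)k$ words.

For $S\subset\mathcal C$, expand $\prod_{y\in S}w_y$ as a sum over component indices. Terms with a repeated index vanish by disjointness. Since the weights sum to one and are independent of the components, $E\prod_{y\in S}w_y\le\beta(\eta)^{|S|}$. Markov's inequality and a union bound over $S$ yield

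$$
P\{\mathcal N_\varepsilon(\pi^0)\}\le2^k(2k)^k\beta(\eta)^{(1-4\theta)k}\le e^{Ckp}(\eta/p)^{(1-4\theta)akm}.
$$

As $\theta\to0$ and $\log(p/\eta)\sim\log(p/\varepsilon)$, the left inequality follows. ∎

## APPENDIX C: PROOF OF THEOREM 3

Take $c_0\le1/s_0$ so small that case (ii) occurs only for large $p$, which is possible because $B\ge p\log p$. In all cases $\Lambda\ge\log2$, so the result is trivial for $\varepsilon>1/2$. For $\varepsilon\le1/2$ we have

$$
\max(p,\,p\log p)\le B\le n,\qquad kp\log(p/\varepsilon^2)\le B. \tag{C.1}
$$

*Step 1: Reduction to the joint law.* Let $f\in\mathcal M_k$. By Lemma A.1 with $\delta=\varepsilon^2$, the marginal law of $\mathbf X$ is at least $e^{-C_1B}f^{\otimes n}$ pointwise. Put $M=C_1+3$. We will construct a data event $\mathcal E$ such that $\Pr_0(\mathcal E^c)\le C/B$ and

$$
\Pr\{\mathcal E,\ \|\pi-\pi^0\|_1>C\varepsilon\Lambda^{1/2}\}\le6e^{-MB}. \tag{C.2}
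$$

To see that this suffices, let $\phi(\mathbf X)$ be $1_{\mathcal E}$ times the posterior probability in the theorem. Then $E_f\phi\le6e^{-3B}\le e^{-B}$. The variational inequality for Kullback–Leibler divergence, with $e^{B\phi}\le1+e^B\phi$, gives

$$
BE_0\phi\le nK(\pi^0,f)+\log E_fe^{B\phi}\le nK(\pi^0,f)+\log2.
$$

Taking the infimum over $f$ and adding $\Pr_0(\mathcal E^c)$ proves the theorem.

*Step 2: Few components carry most of the weight.* In cases (ii) and (iii), we find an integer $J\le CB\Lambda/(p\log p)$ and a data event $\mathcal E_1$ such that

$$
\Pr\nolimits_0(\mathcal E_1^c)\le C/B,\qquad \Pr\{\mathcal E_1,\ \operatorname{dist}(\pi,\mathcal M_J)>C_2\varepsilon\}\le5e^{-MB}. \tag{C.3}
$$

For the distance bound, it is enough that $J$ components carry weight at least $1-C_2\varepsilon/2$.

In case (iii), let $J=\lceil CB/p\rceil$ with $C$ large, and impose no condition on the data. The gamma law of $-\alpha\log r_J$ and (C.1) give

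$$
\Pr(r_J>\varepsilon)\le\{\alpha\log(1/\varepsilon)\}^J/J!\le k^{-J}\le e^{-MB}.
$$

In case (ii), take $H$ from Lemma A.2 and discard the event $r_H>\varepsilon^2$. By (C.1), $H\le CB^2$. Put

$$
s_1=\lfloor p/\log B\rfloor,\qquad J_s=\lceil MB/(\kappa p\log s)\rceil,\qquad J=J_{s_1}.
$$

Then $s_0\le s_1\le p$, and $J$ has the required size. We distinguish two ranges of $\varepsilon$.

*(a) Suppose that $\varepsilon>p^{-2}$.* Then $n\le B^5$. For $s\in\{s_0,s_1\}$, let $T_s$ be the set of $s$-tuples of cells on which $\mu_s>n^{2s}(\pi^0)^{\otimes s}$. By this definition and Lemma A.3,

$$
(\pi^0)^{\otimes s}(T_s)\le n^{-2s},\qquad \mu_s(T_s^c)\le n^s\rho\{\mu_s,(\pi^0)^{\otimes s}\}\le s^{-\kappa p}.
$$

Let $\mathcal E_1$ be the event that, for both values of $s$, no subsample of size $s$ lies in $T_s$. A union bound gives $\Pr_0(\mathcal E_1^c)\le2/n\le2/B$.

Under the model, given the labels, observations in different classes are independent, and any $s$ members of one class have law $\mu_s$. Hence

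$$
\Pr\{\mathcal E_1,\ \text{at least }J_s\text{ classes have at least }s\text{ members}\}\le s^{-\kappa pJ_s}\le e^{-MB}.
$$

Discard these two events and work on $\mathcal E_1$. Let $S$ contain the classes $h\le H$ with fewer than $s_1$ members. Together they have at most

$$
s_0H+s_1J_{s_0}\le CB\log(1/\varepsilon)\le Cn\varepsilon
$$

members. Given the weights, a fixed set of classes of weight at least $C_3\varepsilon$ receives at most $C_3n\varepsilon/2$ members with probability at most $e^{-C_3n\varepsilon/8}$, by Chernoff's bound. There are $2^H\le e^{Cn\varepsilon}$ candidate sets. For large $C_3$, therefore, $S$ has weight less than $C_3\varepsilon$ outside an event of probability $e^{-MB}$. Fewer than $J$ of the first $H$ classes lie outside $S$, so (C.3) follows.

*(b) Suppose that $\varepsilon\le p^{-2}$.* We first obtain a crude bound in the Hellinger distance $\operatorname{hel}(f,g)=\|f^{1/2}-g^{1/2}\|_2$. Discretizing the weights and factors gives an $L_1$ net of $\mathcal M_H$ of radius $\varepsilon^2$, with log cardinality at most

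$$
CHp\log(p/\varepsilon)\le CBp\log^2(1/\varepsilon).
$$

Every $\pi$ with $r_H\le\varepsilon^2$ is within Hellinger distance $2\varepsilon$ of the net.

For any $g$, there is a test of $\pi^0$ against $\{\pi:\operatorname{hel}(\pi,g)<\operatorname{hel}(\pi^0,g)/2\}$ whose two error probabilities are at most $\exp\{-n\operatorname{hel}^2(\pi^0,g)/8\}$ (Ghosal and van der Vaart 2017, app. D). Put $\Delta^2=C\varepsilon^2p\log^2(1/\varepsilon)$ with $C$ large. Let $\mathcal E_1$ be the event that $\pi^0$ is accepted against all net points at Hellinger distance at least $\Delta/2$ from it. Then

$$
\Pr\nolimits_0(\mathcal E_1^c)\le e^{-B},\qquad \Pr\{\mathcal E_1,\ r_H\le\varepsilon^2,\ \operatorname{hel}(\pi,\pi^0)>\Delta\}\le e^{-MB}.
$$

Moreover, $\Delta^2\le C\varepsilon$ because $p\le\varepsilon^{-1/2}$, and $\Delta\le CB\varepsilon$ by (C.1).

Now apply Lemma A.4 with $\tau=B^{-5}$ and $s=s_1$. Outside an event of probability $e^{-MB}$, we have $|I|<J$. If $\operatorname{hel}(\pi,\pi^0)\le\Delta$, then $\|\pi-\pi^0\|_1\le2\Delta$, and Cauchy–Schwarz gives

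$$
\sum_{x\in U}|\pi-\pi^0|(x)\le\Delta^2+2\Delta\,\pi^0(U)^{1/2}\le C\varepsilon,
$$

since $\pi^0(U)\le H\tau\le CB^{-3}$. By (A.1), the components outside $I$ have weight at most $C\varepsilon$. This proves (C.3).

*Step 3: The final test.* Following Yatracos (1985), consider the class of sets

$$
\mathcal V=\big\{\{x:g(x)>\pi^0(x)\}:g\in\mathcal M_J\big\}.
$$

In case (i), take $J=d^{p-1}$. Then (C.3) is trivial, and the VC dimension $v$ of $\mathcal V$ is at most $d^p\le B$.

In the other cases we use the following bound. If membership of each point is decided by the sign of a polynomial of degree at most $\ell$ in $N$ real parameters, the VC dimension is at most $CN\log(2\ell)$ (Warren 1968; Anthony and Bartlett 1999, chap. 8). Absorbing each weight into a factor gives $N=Jpd$ and $\ell=p$. Thus $v\le CB\Lambda$ in all cases.

The empirical distribution $\hat\pi$ satisfies

$$
E_0\sup_{F\in\mathcal V}|\hat\pi(F)-\pi^0(F)|\le C(v/n)^{1/2}
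$$

(Devroye and Lugosi 2001, chaps. 3–4). Let $\mathcal E_2$ be the event that this supremum is at most $C_4\varepsilon\Lambda^{1/2}$. For large $C_4$, the bounded differences inequality gives $\Pr_0(\mathcal E_2^c)\le e^{-B}$.

If $\|\pi-g\|_1\le C_2\varepsilon$ with $g\in\mathcal M_J$, then $F=\{g>\pi^0\}$ satisfies

$$
\pi(F)-\pi^0(F)\ge\tfrac12\|\pi-\pi^0\|_1-C_2\varepsilon.
$$

If also $\|\pi-\pi^0\|_1>C\varepsilon\Lambda^{1/2}$ with $C$ large, Hoeffding's inequality gives $\pi^{\otimes n}(\mathcal E_2)\le e^{-MB}$. Integrating over the prior and using (C.3) proves (C.2) with $\mathcal E=\mathcal E_1\cap\mathcal E_2$. ∎

## APPENDIX D: PROOF OF THEOREM 4

As in Castillo (2008), we compare the prior mass near the truth with a lower bound on the marginal likelihood. Put

$$
L=\log(p+n/k),\qquad k'=\min(\lfloor k/2\rfloor,d^{p-3}),\qquad W=ak'mL.
$$

Then $k'\ge ck$. All $o(1)$ terms below tend to zero as $p\to\infty$, uniformly in $n$ and $k$. Since $p/\varepsilon_n^2=\max\{p,n/(kL)\}$ lies between $e^L/(2L)$ and $e^L$,

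$$
\log(p/\varepsilon_n^2)=\{1+o(1)\}L. \tag{D.1}
$$

Let $\gamma=c_1\varepsilon_n$, with the constant $c_1\le1/2$ so small that $n\gamma^2\le W/100$.

Take a code $\mathcal C$ with $k'$ words on the last $p-2$ variables. The notation of Appendix B now refers to the marginals on those variables. Let $f\in\mathcal M_{k'}$ be uniform on $\{1,2\}^2\times\mathcal C$, and set

$$
\pi^0(x)=f(x)\{1+\gamma(-1)^{x_1+x_2}\}.
$$

Conditioning on $x_1$ and the word shows that $\pi^0\in\mathcal M_{2k'}\subset\mathcal M_k$. Write $\ell_n(\pi)=\prod_i\pi(\mathbf x_i)/\pi^0(\mathbf x_i)$.

*The denominator.* All but two factors of each component of $f$ are point masses. Lemma A.1 and (D.1) therefore give

$$
P\{\pi\ge(1-\gamma^2)^2f\}\ge e^{-\{1+o(1)\}W}.
$$

On this event, $\ell_n(\pi)\ge e^{-4n\gamma^2}\ell_n(f)$. Since $E_0\{1/\ell_n(f)\}=(1+\gamma^2)^n$, we have $\ell_n(f)\ge e^{-n\gamma^2-W/10}$ with probability at least $1-e^{-W/10}$. With the same probability, for large $p$,

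$$
\int\ell_n\,dP\ge e^{-1.2W}. \tag{D.2}
$$

*The numerator.* Put $\theta=1/120$, $\varepsilon=\theta\gamma/6$ and $\zeta_0=\min(\varepsilon,2W/n)$, and let

$$
G=\{\pi\in\mathcal N_\varepsilon(\pi^0):\zeta(\pi)\le\zeta_0\}.
$$

Any $\pi\in\mathcal N_\varepsilon(\pi^0)\setminus G$ has $\zeta(\pi)>2W/n$, so $E_0\ell_n(\pi)\le\{1-\zeta(\pi)\}^n\le e^{-2W}$. Hence

$$
E_0\int_{\mathcal N_\varepsilon(\pi^0)}\ell_n\,dP\le e^{-2W}+P(G). \tag{D.3}
$$

We show that membership of $G$ requires two components for most words. Put $\eta=\zeta_0/\theta$ and $\eta'=\eta/\gamma$, so that $\eta\le\eta'\le1/6$. For $\pi\in G$, (B.1) bounds the stray masses at these levels by $\theta$ and $\theta\gamma$. As in Appendix B, the components in $\mathcal A_y(\eta)$ have weight $w_y\ge1/(2k')$ for all but at most $4\theta k'$ words.

Let $g[y]$ denote the $d\times d$ slice of a tensor $g$ at the word $y$. The bound at level $\eta'$ gives

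$$
\sum_{y\in\mathcal C}\Big\|\pi^0[y]-\sum_{h:\Psi_h\in\mathcal A_y(\eta')}\nu_h\Psi_h[y]\Big\|_1\le\varepsilon+\theta\gamma\le2\theta\gamma.
$$

So all but at most $8\theta k'$ summands are at most $\gamma/(4k')$. The second singular value of $\pi^0[y]$ is $\gamma/(2k')$. Its distance from any matrix of rank at most one is at least this large in operator norm, and hence in entrywise $L_1$ norm. Each $\nu_h\Psi_h[y]$ is such a matrix. For these words, therefore, removing any one component from $\mathcal A_y(\eta')$ leaves weight at least $\gamma/(4k')$.

Since $\mathcal A_y(\eta)\subset\mathcal A_y(\eta')$, at least $(1-12\theta)k'=0.9k'$ words satisfy

$$
Z_y:=\sum_{h\ne l}\nu_h\nu_l\,1\{\Psi_h\in\mathcal A_y(\eta),\ \Psi_l\in\mathcal A_y(\eta')\}\ge\frac{\gamma}{8k'^2}.
$$

In the expansion of $\prod_{y\in S}Z_y$, only terms with $2|S|$ distinct indices survive. Thus $E\prod_{y\in S}Z_y\le\{\beta(\eta)\beta(\eta')\}^{|S|}$, and

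$$
P(G)\le(16k'^2/\gamma)^{k'}\{\beta(\eta)\beta(\eta')\}^{0.9k'}.
$$

We have $\eta\le C\varepsilon_n^2$. This follows from $\zeta_0\le2W/n$ if $\varepsilon_n<1$, and is trivial otherwise. Hence also $\eta'\le C\varepsilon_n$. Lemma B.1 and (D.1) give

$$
-\log\beta(\eta)\ge\{1-o(1)\}amL,\qquad -\log\beta(\eta')\ge\{1/2-o(1)\}amL.
$$

Moreover, $\log(16k'^2/\gamma)=O(p+L)=o(mL)$. Therefore $P(G)\le e^{-\{1.35-o(1)\}W}\le e^{-1.3W}$ for large $p$. Combining this with (D.2) and (D.3),

$$
E_0P\{\mathcal N_\varepsilon(\pi^0)\mid\mathbf X\}\le e^{-W/10}+e^{1.2W}(e^{-2W}+e^{-1.3W})\le3e^{-W/10}.
$$

Since $\varepsilon$ is a constant multiple of $\varepsilon_n$ and $W\ge ckp\log p$, the theorem follows. ∎

## APPENDIX E: PROOF OF COROLLARY 1

In part (i), take $k=d^{p-1}$. Write $n=t\,kp\log p$. For $p\ge3$,

$$
\frac1t\le\frac{kp\log(p+n/k)}{n}\le\frac{2+\log(1+t)}{t}.
$$

Thus $\varepsilon_n\to0$ if and only if $t\to\infty$, and Theorem 4 gives necessity in both parts.

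For sufficiency in part (i), apply case (i) of Theorem 3 with $\varepsilon=\varepsilon_n$.

For part (ii), first suppose that $n\le d^{2p}$. Then $\log(n\varepsilon_n^2)=O(p^\sigma)$, so case (ii) of Theorem 3 applies with $\varepsilon=\varepsilon_n$ and bounded $\Lambda$. If $n>d^{2p}$, apply case (i) with $\varepsilon^2=\max(\varepsilon_n^2,d^p/n)$. In each application $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $K(\pi^0,\mathcal M_k)=0$. ∎
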